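# The Limits Of Advisor-Guided Exploration: Two Agents Versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Action advice is a common remedy for slow exploration in multi-agent reinforcement learning. In the ADMIRAL algorithms of Subramanian et al. (2022), each of $n$ agents flips its own coin at every step and follows an advisor with probability $\epsilon$. We ask how much the *best possible* advisor, which knows the environment but does not see the coins, can shorten the search for a first reward when the agents otherwise act uniformly at random. We study deterministic games with one rewarded state in which uniform play is a reversible Markov chain.

With two agents, every fixed $\epsilon>0$ gives a polynomial gain. If the unadvised round trip between start and goal takes $K$ steps on average, some advisor reaches the goal in $O(K^{1-\epsilon^2/513})$ expected steps, whatever the number of actions. The order $\epsilon^2$ is optimal. With three agents and $\epsilon\le 1/6$, no polynomial gain can be guaranteed. We construct games, with growing action sets and arbitrarily large $K$, in which the unadvised search takes $K-1$ expected steps and no advisor shortens it by a factor of more than 232.

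For $n\ge3$, the advice rate above which a polynomial gain is guaranteed is $1-\Theta(1/n)$. For three agents with at most $A$ actions and fixed $\epsilon\le1/6$, the guaranteed exponent of the gain is $\Theta(1/\log A)$. One coin shared by all agents restores a polynomial gain at every fixed rate.

## 1. Introduction

Multi-agent reinforcement learning (MARL) needs many samples, particularly when rewards are sparse. Until the first reward arrives, a $Q$-learner has no signal to improve on, and its behaviour is a random walk. External advice is an attractive way to shorten this phase.

Subramanian et al. (2022) propose a simple way to use advice in their ADMIRAL algorithms. At each step, each agent follows the advisor with some probability and otherwise acts on its own. Their analysis is asymptotic, their experiments show that good advisors accelerate learning, and they leave convergence rates for future work. In this paper, we study how much acceleration this rule can guarantee. We take the advisor to be optimal, so that any limitation is due to the way advice is followed.

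### 1.1 Motivational Example

Three robots each pull one of $A$ levers, where $A$ is large. A door opens if exactly two pull the same lever. If all three choose differently, they are sent on a short detour. If all three choose the same lever, they are sent on a very long one.

An advisor would naturally send two robots to one lever and the third elsewhere. The first two then agree with probability about $\epsilon^2$, far more often than by chance. However, the third robot usually ignores its advice, and then joins the other two with probability $1/A$. If the long detour costs about $A$ times what the door saves, the benefit is cancelled. We will tune the two detours so that they offset every recommendation, and then build the detours from rooms of the same kind.

### 1.2 Related Work

*Action advising* in general-sum stochastic games was formulated by Subramanian et al. (2022) and extended to several advisors by Subramanian et al. (2023). We use the action-selection rule of the first paper. Our proofs do not rely on its convergence theorems.

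The closest mathematical work concerns the *$\epsilon$-biased random walk* of Azar et al. (1996). There, a single coin decides whether a controller chooses the next vertex of a graph. On regular graphs of bounded degree, they show that the controller can raise a stationary probability from $p$ to $p^{1-\Omega(\epsilon)}$. Haslegrave et al. (2022) obtain $p^{1-\epsilon}/(16t_{\mathrm{mix}})$ on every graph, where $t_{\mathrm{mix}}$ is the mixing time. Olesker-Taylor et al. (2024) study cover times. Bukh and Dubroff (2026) study hitting times, and give $N$-vertex graphs on which the controller still needs $\Omega(N^{2-100\epsilon})$ steps.

All of these results have one coin. Since all $n$ agents obey with probability $\epsilon^n$, one might expect them to carry over with $\epsilon^n$ in place of $\epsilon$. But a recommendation also acts on the steps where only some agents obey, and our example shows that those steps can remove the whole polynomial gain. We know of no earlier analysis of this effect.

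Two other models are related. Boczkowski et al. (2016) give lower bounds for following advice at random on trees, but their advice is faulty. In the tampering model of Austrin et al. (2014), random bits are controlled independently, but the controller sees earlier bits before it chooses later ones.

Our upper bound borrows two ingredients. Potentials with exponent slightly above one were used for biased walks by Haslegrave et al. (2022); we use a signed version, applied to differences of hitting times. We also use a tensorization inequality of Latała and Oleszkiewicz (2000). The lower bound uses the standard fact that modular addition dilutes bias.

### 1.3 Our Approach

We consider deterministic games with one rewarded state in which uniform play is reversible, and advisors that do not see the current coins. Within this class, our contributions are:

1. Games in which no advisor gains more than a constant factor, for $n\ge3$ agents and $\epsilon^{\lfloor n/3\rfloor}\le1/6$ (Theorem 1).
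2. A polynomial gain over the round-trip time whenever $n(1-\epsilon)<2$ or the action sets are bounded (Theorem 2). Hence the example needs three agents and growing action sets.
3. Matching orders for the two-agent exponent, for the distance of the critical advice rate from one, and for the dependence on the number of actions (Corollary 1).
4. A high-probability lower bound on the time to first reward for the decision-making algorithm ADMIRAL-DM, with zero initialization and uniform tie-breaking, which a shared coin overcomes (Theorem 3).

## 2. Background

We first define the environments and state the published facts that we use.

**Definition 1.** A *maze* has $n$ agents, a finite state set $\mathcal S$, a start $s_0$ and a goal $s_*\ne s_0$. At state $s$, agent $i$ has a finite nonempty action set $\mathcal A^i(s)$. The joint action $\mathbf a$ leads deterministically to a state $\tau(s,\mathbf a)$. Every agent receives reward 1 on entering $s_*$ and 0 otherwise.

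A maze is an identical-interest stochastic game. Duplicating actions makes the action sets independent of the state. This enlarges them but changes none of the times defined below.

**Definition 2.** Let $P(s,s')$ be the fraction of joint actions at $s$ that lead to $s'$. The maze is *reversible* if $P$ is irreducible and its stationary distribution $\mu$ satisfies $\mu(s)P(s,s')=\mu(s')P(s',s)$. Under $P$:

- $H_0$ is the expected time from $s_0$ to $s_*$;
- $K$ is the expected time from $s_0$ to $s_*$ and back;
- $R_0$ is the expected return time to $s_*$.

Agents that move independently on a grid with walls give a familiar example. In every reversible maze, $R_0=1/\mu(s_*)$. Moreover, every function $\varphi$ with $\varphi(s_*)=0$ and $\varphi(s_0)=1$ satisfies

$$\sum_{s,s'}\mu(s)P(s,s')\big(\varphi(s')-\varphi(s)\big)^2\ \ge\ \frac2K. \tag{1}$$

This is the Dirichlet principle for commute times (Aldous & Fill, 2002, Chapter 3).

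Next, let $1<q\le2$, and let $Y\ge0$ be a function on a product of two finite probability spaces. Write $E_1,E_2$ for averaging over each factor. Lemma 5 of Latała and Oleszkiewicz (2000), applied to $t\mapsto t^q$, states that

$$\mathbb E\big[(E_1Y)^q\big]+\mathbb E\big[(E_2Y)^q\big]\ \le\ \mathbb E\big[Y^q\big]+(\mathbb EY)^q. \tag{2}$$

## 3. Advised Exploration

Throughout, $0<\epsilon<1$ is the advice rate and $\rho=1-\epsilon$. In ADMIRAL-DM this rate is written $\epsilon'$.

### 3.1 The Advised Walk

**Definition 3.** At each step, an advisor that knows the maze and the history recommends a joint action $\mathbf b$, possibly at random. Then each agent $i$ independently plays $b^i$ with probability $\epsilon$, and otherwise plays a uniformly random action. We write $H_\epsilon$ for the minimum over advisors of the expected time from $s_0$ to $s_*$, and $R_\epsilon$ for the minimum expected return time to $s_*$.

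This describes ADMIRAL-DM before its first reward. That algorithm starts with zero $Q$-tables, and its update leaves them at zero while all rewards are zero. If each agent breaks ties uniformly and independently, its greedy action and its exploratory action are then both uniform.

An advisor can imitate any smaller rates $\epsilon_i\le\epsilon$. It replaces each $b^i$ by a uniform action, independently, with probability $1-\epsilon_i/\epsilon$. Thus $H_\epsilon$ is nonincreasing in $\epsilon$ and $H_\epsilon\le H_0$. Our lower bounds therefore cover decaying schedules. Our upper bounds concern a constant rate.

**Definition 4.** The *speed-up exponent* $\sigma(n,\epsilon,A)$ is the supremum of those $\sigma\in[0,1]$ for which some constant $C$ gives
$$H_\epsilon\le CK^{1-\sigma}$$
in every reversible $n$-agent maze with at most $A$ actions per agent at each state. We allow $A=\infty$.

We compare with $K$ because a comparison with $H_0$ fails for a trivial reason: a corridor that already drifts toward the goal leaves little to gain. The mazes in Theorem 1 have $K=H_0+1$, so they do not exploit this.

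### 3.2 The One-Step Operator

Fix a state. For functions of the joint action, let $\mathbb E$ be the uniform average. Let $E_i$ average over the action of agent $i$, and put $E_T=\prod_{i\in T}E_i$ for $T\subseteq\{1,\dots,n\}$. Define

$$N=\prod_{i=1}^n(\epsilon I+\rho E_i),\qquad D=\prod_{i=1}^n(I-\rho E_i)=\sum_T(-\rho)^{|T|}E_T.$$

Then $Nz(\mathbf b)$ is the expected value of $z$ at the joint action played when $\mathbf b$ is recommended. The $E_i$ are commuting projections, so $ND=DN=\epsilon^nI$. Consequently,

$$Nz\ge0\quad\Longleftrightarrow\quad z=Dg\ \text{ for some }g\ge0. \tag{3}$$

In a reversible maze, let $f(s)$ be the minimum expected time from $s$ to the goal, so that $f(s_0)=H_\epsilon$. Every advised transition has probability at least $\rho^nP(s,s')$, so every advisor reaches the goal. Hence a deterministic stationary advisor attains $f$, and the Bellman equation holds (Bertsekas & Tsitsiklis, 1991):

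$$f(s_*)=0,\qquad f(s)=1+\min_{\mathbf b}N\big[f(\tau(s,\cdot))\big](\mathbf b)\quad(s\ne s_*). \tag{4}$$

### 3.3 Illustrative Example

We now compute the detours of Section 1.1. Take three agents with $A\ge3$ actions each, and let $\epsilon=1/6$. Let $g$ be the indicator of $a^1=a^2=a^3$.

Then $E_3g=\mathbf 1[a^1=a^2]/A$, and similarly for the other two agents. Also $E_Tg=A^{-2}$ whenever $|T|\ge2$. Put $\kappa=\rho(3-\rho)=65/36$. We obtain the following values.

| Joint action | Uniform probability | Value of $A^2Dg/\rho$ |
|---|---|---|
| Exactly two agree | $3(A-1)/A^2$ | $-(A-\kappa)$ |
| All agree | $1/A^2$ | $1.2A^2-3A+\kappa$ |
| All differ | $(A-1)(A-2)/A^2$ | $\kappa$ |

The middle value is at most $1.2A(A-\kappa)$. Divide by $A-\kappa$, apply (3), and use that $N$ preserves order. This gives $Nz\ge0$ for

$$z=\begin{cases}-1&\text{if exactly two actions agree},\\ 1.2A&\text{if all agree},\\ \kappa/(A-\kappa)&\text{if all differ}.\end{cases} \tag{5}$$

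With these relative costs, no recommendation makes progress on average.

## 4. Theoretical Results

We prove the lower bound first, then the upper bound, and then the consequence for ADMIRAL-DM. Lemmas are stated where they are needed and proved in Appendix A.

**Assumption 1.** There are $n\ge3$ agents, and $\epsilon^{\lfloor n/3\rfloor}\le1/6$.

**Theorem 1.** *Under Assumption 1, for every real $L\ge1000$ and integer $k\ge1$ there is a reversible maze, with at most $2L$ actions per agent at each state, such that*

$$L^k\ \le\ H_\epsilon\ \le\ H_0\ \le\ 201\,(1.15L)^k.$$

*In this maze $K=R_0=H_0+1$ and $R_\epsilon=H_\epsilon+1$. In particular, $k=1$ gives mazes with arbitrarily large $H_0$ in which $H_0\le232H_\epsilon$ and $R_0\le232R_\epsilon$.*

The difficulty is that each room of Section 3.3 requires a detour longer than the delay the room creates, so the obvious recursion never ends. We close it with a less efficient construction and show that this construction has vanishing influence. The improved mazes are then used to close the recursion for a larger number of actions.

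*Proof.* Call a maze a *trap* if its possible transitions are exactly the edges of a tree in both directions, the goal is a leaf, and the start is the neighbour of the goal. A chain on a tree is reversible. Every trap has $K=R_0=H_0+1$ and $R_\epsilon=H_\epsilon+1$. The two-state trap has $H_0=H_\epsilon=1$.

The first lemma joins traps together.

**Lemma 1.** *Partition a joint action space into nonempty sets $\Omega_0,\dots,\Omega_r$, with uniform probabilities $p_0,\dots,p_r$. Suppose that $\lambda_1,\dots,\lambda_r>0$ satisfy*
$$N\Big(-\mathbf 1_{\Omega_0}+\sum_{j\ge1}\lambda_j\mathbf 1_{\Omega_j}\Big)\ge0.$$
*Let $M>0$, and let $\mathcal T_1,\dots,\mathcal T_r$ be traps with $H_\epsilon(\mathcal T_j)\ge\lambda_jM$. They can be joined, at one new state with this action space, into a trap with*

$$H_\epsilon\ge M,\qquad H_0=\frac1{p_0}\Big(1+\sum_{j\ge1}p_jH_0(\mathcal T_j)\Big).$$

The second lemma supplies the less efficient construction.

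**Lemma 2.** *For any $n$ and $\epsilon$, put $\lambda=4(1-\epsilon^n)/(1+4\epsilon^n)$. For each integer $k\ge0$ there is a trap with at most five actions per agent, $H_\epsilon\ge\lambda^k$ and $K\le3\cdot4^k$.*

**Step 1: a recurrence.** For now let $n=3$ and $\epsilon=1/6$. For $M\ge1$, let $V_L(M)$ be the infimum of $H_0$ over traps with $H_\epsilon\ge M$ and at most $2L$ actions per agent. This quantity is nondecreasing in $M$ and nonincreasing in $L$. Put $v_L(M)=V_L(M)/M$.

In Lemma 2 we now have $\lambda=43/11>3.9$, and $3.9^{1.02}>4$. Taking the least $k\ge0$ with $3.9^k\ge M$ gives

$$v_L(M)\le12M^{1/50}\qquad(M\ge1). \tag{6}$$

Set $A=\lceil\kappa(L+1)\rceil$ and $\gamma=1.2A/L$. Since $L\ge1000$,

$$1800\le A\le1.809L,\qquad 2\le\gamma\le2.2,\qquad \frac{\kappa}{A-\kappa}\le\frac1L.$$

By (5), Lemma 1 applies to the partition of Section 3.3, with coefficients $\gamma L$ and $1/L$. For $M\ge L$ it gives

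$$V_L(M)\le\frac{A^2}{3(A-1)}+\frac{V_L(\gamma LM)}{3(A-1)}+\frac{A-2}{3}\,V_L(M/L).$$

The first term is at most $L$. Dividing by $M$, we get

$$v_L(M)\le1+0.4003\,v_L(\gamma LM)+0.603\,v_L(M/L). \tag{7}$$

For integers $k\ge0$, define

$$u_k=\sup_{j\in\{0,1,2,\dots\}}\gamma^{-j/50}\,v_L(L^k\gamma^j).$$

By (6), each $u_k$ is finite and $u_0\le12$. Since $0.4003\cdot2.2^{1/50}<0.407$, inequality (7) yields

$$u_k\le1+0.407\,u_{k+1}+0.603\,u_{k-1}\qquad(k\ge1). \tag{8}$$

**Step 2: a weak growth bound implies a strong one.** Let $x=1.15$. We claim that if $u_k=O(x^{2k})$, with any implied constant, then $u_k\le200x^k$ for all $k$.

Direct evaluation gives

$$0.407y+0.603/y\le0.995\qquad\text{for }y=x\text{ and }y=x^2. \tag{9}$$

Put $e_k=u_k-200x^k$, so that $e_0<0$. By (9) at $y=x$, the sequence $200x^k$ satisfies the reverse of (8). Therefore

$$e_k\le0.407e_{k+1}+0.603e_{k-1}\qquad(k\ge1).$$

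By hypothesis, $S=\sup_k e_k/x^{2k}$ is finite. If $S>0$, then (9) at $y=x^2$ gives $e_k\le0.995\,Sx^{2k}$ for every $k$. This contradicts the definition of $S$. Hence $S\le0$, which proves the claim.

**Step 3: increasing the number of actions.** We show that for every $L\ge1000$,

$$V_L(L^k)\le200\,(xL)^k\qquad(k\ge0). \tag{10}$$

It is enough to find $\vartheta\le1/50$ such that $L^\vartheta\le x^2$ and $v_L(M)=O(M^\vartheta)$ on $M\ge1$. These conditions give $u_k=O(x^{2k})$, and Step 2 then gives $v_L(L^k)\le u_k\le200x^k$.

If $L\le10^6$, take $\vartheta=1/50$. This works by (6), because $10^{0.12}<1.32<x^2$.

If $L>10^6$, put $L'=\sqrt L>1000$. By induction on the number of square roots needed to reach $[10^3,10^6]$, we may assume (10) for $L'$. Rounding $M$ up to a power of $L'$ gives

$$v_L(M)\le v_{L'}(M)\le200\,xL'\,M^{\vartheta'},\qquad \vartheta'=\frac{\ln x}{\ln L'}.$$

Here $L^{\vartheta'}=x^2$. Together with (6), this shows that $\vartheta=\min(\vartheta',1/50)$ works.

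This proves (10). By the definition of $V_L$, some finite trap has $H_{1/6}\ge L^k$ and $H_0\le201(xL)^k$.

**Step 4: more agents.** Split the $n$ agents into three groups, each of size at least $\lfloor n/3\rfloor$. Each group replaces one of the three agents. Identify that agent's action set at each state with a cyclic group. Give every member this action set, and let the group play the sum of its members' actions.

The unadvised chain is unchanged. Given a recommendation, the three sums are independent. Each equals its recommended value when the whole group obeys, which has probability at most $1/6$, and is uniform otherwise. By Section 3.1, every resulting next-state distribution is available to a three-agent advisor at rate $1/6$. So the lower bound on $H_\epsilon$ persists. ∎

The next theorem shows that the three agents, the large action sets and some restriction on the rate are all necessary.

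**Theorem 2.** *Consider a reversible $n$-agent maze in either of the following cases.*

*(a) We have $n\rho<2$. Put $\theta=8^{-(n+1)}\min\{\epsilon^n,\ 1-n\rho/2\}$.*

*(b) Each agent has at most $A$ actions at each state, where $A\ge2$. Put $\theta=8^{-(n+1)}\epsilon^n/\log_2A$.*

*Then*

$$H_\epsilon\le CK^{1/(1+\theta)}\qquad\text{and}\qquad R_\epsilon\le CR_0^{1/(1+\theta)},$$

*where $C$ depends only on $n$, $\epsilon$ and $\theta$.*

Case (a) covers two agents at every rate. We include $n=1$ for the comparison with a shared coin, and do not seek the best single-coin exponent.

The proof uses the fact that, under reversibility, every odd function of the increments of $f$ has stationary mean zero. We find an odd function whose mean is strongly positive at any state where these increments are large. The increments must therefore be small on average.

*Proof.* Put $q=1+\theta$ and $\psi(t)=t|t|^\theta$. For a function $g\ge0$ of the joint action, define

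$$m_T=\mathbb E\big[(E_Tg)^q\big],\qquad Z=\sum_T(-\rho)^{|T|}m_T.$$

**Lemma 3.** *For $0<\theta\le1$, the function $z=Dg$ satisfies*

$$\mathbb E\psi(z)\ge Z-2\cdot8^n\theta\,m_\emptyset\qquad\text{and}\qquad \mathbb E|z|^q\le4^nm_\emptyset.$$

**Lemma 4.** *Let $0<\theta\le1$. If $n\rho<2$, then*
$$Z\ge\min\{\epsilon^n,\ 1-n\rho/2\}\,m_\emptyset.$$
*For any $n$ and $\epsilon$, if each agent has at most $A$ actions, then*
$$Z\ge(\epsilon^n-2^nn\theta\ln A)\,m_\emptyset.$$

Let $\zeta=\min\{\epsilon^n,1-n\rho/2\}$ in case (a), and $\zeta=\epsilon^n/2$ in case (b). In both cases, $Z\ge\zeta m_\emptyset$ and $2\cdot8^n\theta\le\zeta/2$. Put $\eta=\zeta/(2\cdot4^n)$. Then (3) and Lemma 3 give

$$Nz\ge0\quad\Longrightarrow\quad \mathbb E\psi(z)\ge\eta\,\mathbb E|z|^q. \tag{11}$$

Let $d_s(\mathbf a)=f(\tau(s,\mathbf a))-f(s)$. For $s\ne s_*$, equation (4) gives $N(d_s+1)\ge0$.

Shifting $t$ by one changes $\psi(t)$ and $|t|^q$ by $O(1+|t|^{q-1})$. Hence there is $C_1=C_1(q,\eta)\ge0$ such that

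$$\psi(t+1)-\eta|t+1|^q\le\psi(t)-\tfrac\eta2|t|^q+C_1\qquad(t\in\mathbb R).$$

Applying (11) to $d_s+1$, we obtain

$$\mathbb E\psi(d_s)\ge\tfrac\eta2\,\mathbb E|d_s|^q-C_1. \tag{12}$$

This also holds at $s_*$, since $d_{s_*}\ge0$ and $\eta\le1$.

Multiply (12) by $\mu(s)$ and sum over $s$. The left side vanishes, because $\psi$ is odd and the maze is reversible. Thus

$$\sum_{s,s'}\mu(s)P(s,s')\,|f(s')-f(s)|^q\le C_2,\qquad C_2=2C_1/\eta. \tag{13}$$

For the hitting time, take $\varphi=\min\{f/H_\epsilon,1\}$. Its increments have absolute value at most one, and $q\le2$. So

$$\big(\varphi(s')-\varphi(s)\big)^2\le|f(s')-f(s)|^q/H_\epsilon^{\,q}.$$

Now (1) and (13) give $H_\epsilon^{\,q}\le C_2K/2$.

For the return time, let the advisor recommend uniformly at $s_*$ and optimally elsewhere. Jensen's inequality and the terms with $s=s_*$ in (13) give

$$R_\epsilon\le1+\sum_{s'}P(s_*,s')f(s')\le1+(C_2R_0)^{1/q}.$$

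Since $R_0\ge1$, the theorem follows. ∎

**Corollary 1.** *The speed-up exponent has the following properties.*

1. *For two agents, $\epsilon^2/513\le\sigma(2,\epsilon,\infty)\le4\epsilon^2$.*
2. *For each $n\ge3$ there is a critical rate $\epsilon_n$ such that $\sigma(n,\epsilon,\infty)$ is zero for $\epsilon<\epsilon_n$ and positive for $\epsilon>\epsilon_n$. It satisfies*
$$1-\frac9n\ \le\ 6^{-1/\lfloor n/3\rfloor}\ \le\ \epsilon_n\ \le\ 1-\frac2n.$$
3. *For fixed $n$ and $\epsilon$ satisfying Assumption 1, $\sigma(n,\epsilon,A)=\Theta(1/\log A)$ as $A\to\infty$.*

*Proof.* Theorem 2 gives $\sigma\ge\theta/(1+\theta)$. For two agents, case (a) has $\theta=\epsilon^2/512$. This proves the lower bound in part 1, and case (b) proves the lower bound in part 3.

Letting $k\to\infty$ in Lemma 2 gives
$$\sigma(2,\epsilon,\infty)\le\log_4\frac{1+4\epsilon^2}{1-\epsilon^2}.$$
For $\epsilon^2\le1/4$ this is at most $16\epsilon^2/(3\ln4)<4\epsilon^2$. For larger $\epsilon$, use $\sigma\le1$.

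For part 2, $\sigma$ is nondecreasing in $\epsilon$. Under Assumption 1 it vanishes, by Theorem 1 with $k=1$ and $L\to\infty$. For $\epsilon>1-2/n$ it is positive, by Theorem 2(a). The leftmost inequality follows from $\lfloor n/3\rfloor\ge n/5$ and $5\ln6<9$.

For the upper bound in part 3, take $L=A/2$ in Theorem 1 and let $k\to\infty$. This gives $\sigma\le\ln1.15/\ln(1.15L)$. ∎

Theorem 1 concerns an expectation, which could be driven by rare long excursions that an episode limit would cut short. The last theorem gives a bound that survives such restarts.

**Theorem 3.** *Under Assumption 1, fix $L\ge1000$. For every sufficiently large integer $\ell$, there is a reversible maze whose goal is $\ell$ steps from the start and in which the following hold for ADMIRAL-DM, with zero initialization and uniform independent tie-breaking.*

1. *Without advice or restarts, the first reward arrives within $232\,\ell L$ steps in expectation.*
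2. *Take any advisor as in Definition 3, any schedule of advice rates at most $\epsilon$, and any rule for restarting episodes at $s_0$. With probability at least $0.99$, no reward arrives in the first $\ell L/6$ steps, so all $Q$-tables are still zero.*
3. *Suppose the agents instead share one coin of fixed bias in $(0,1)$, so that all or none follow the advisor. Then, without restarts, some advisor obtains the first reward within $C\ell L^{1-c}$ expected steps. The constants $C,c>0$ depend only on the bias.*

*Proof.* We build the maze for three agents at rate $1/6$ and transfer it to $n$ agents as in Step 4 of Theorem 1. Let $\mathcal T$ be the trap of that theorem with $k=1$, and let $f_{\mathcal T}$ be its optimal time function.

Take a corridor $c_0=s_*,c_1,\dots,c_\ell=s_0$. Attach a copy of $\mathcal T$ to each $c_i$ with $i\ge1$, identifying its goal with $c_i$. At $c_i$ the agents choose elements of $\mathbb Z_4$, and their sum determines the move:

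- sums 0 and 1 lead to $c_{i-1}$;
- sum 2 leads to $c_{i+1}$, or stays in place if $i=\ell$;
- sum 3 leads to the start of the attached trap.

Every action at $c_0$ leads to $c_1$. The state graph is a tree with one loop, so the maze is reversible.

Suppose play on the corridor is uniform and each visit to a trap lasts $H$ steps on average. Let $h_i$ be the expected time from $c_i$ to $c_{i-1}$, and set $h_{\ell+1}=0$. Conditioning on the first step gives

$$h_i=2+\tfrac12h_{i+1}+\tfrac12H.$$

Hence $h_i\le4+H$, and the goal is reached within $\ell(4+H)$ expected steps.

Without advice $H\le231.15L$, which proves part 1. With a shared coin, the team is a single agent whose actions are the joint actions. Theorem 2(a) with $n=1$ gives an advisor with $H=O(L^{1-c})$. Letting it recommend uniformly on the corridor proves part 3.

For part 2, define $\Phi(c_i)=iL/3$, and define $\Phi(s)=iL/3+f_{\mathcal T}(s)$ inside the $i$th trap. By (4), the expected change of $\Phi$ inside a trap is at least $-1$ under every recommendation. At $c_i$, the sum is uniform unless all three agents obey. Since $f_{\mathcal T}\ge L$ at the start of the trap, the expected change there is at least

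$$\frac{215}{216}\Big(-\frac L6+\frac L4\Big)-\frac1{216}\cdot\frac L3>0.$$

Smaller rates and grouped agents produce mixtures of the same transitions, so both bounds hold for them too.

Consider one episode with states $S_t$, conditional on all earlier episodes. The process $\Phi(S_t)+t$, stopped at the goal or at the restart, is a submartingale that begins at $\ell L/3$. Its increments are bounded in absolute value by some $\Lambda$ that does not depend on $\ell$.

Reaching the goal within $\ell L/6$ steps requires this process to fall by at least $\ell L/6$. By Azuma's inequality, that has probability at most $\exp(-\ell L/(12\Lambda^2))$. At most $\ell L/6$ episodes begin in the first $\ell L/6$ steps. A union bound makes the total probability at most $0.01$ for large $\ell$. ∎

## 5. Conclusion

We studied how far the advice rule of ADMIRAL can accelerate the search for a first reward in reversible mazes. Two agents always admit a polynomial gain over the round-trip time. For three or more agents, this guarantee requires bounded action sets, or a rate at which each agent ignores the advisor with probability only $O(1/n)$. The obstruction holds for the optimal advisor, so a better method of evaluating or choosing advisors cannot remove it. A shared coin does remove it, and needs only a common random seed.

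Several limitations remain. We have not found the critical rate exactly; for three agents it lies between $1/6$ and $1/3$. The traps are worst-case games with strongly coupled actions, and we give no bound on their number of states. The upper bounds are existence results for an advisor that knows the maze. All results concern reaching the goal, and the convergence rate after the first reward is a separate question.

## Appendix A. Proofs Of The Lemmas

**Proof of Lemma 1.** Merge the goals of disjoint copies of $\mathcal T_1,\dots,\mathcal T_r$ into one state $u$. Make $u$ the start and attach a new goal to it. At $u$, let $\Omega_0$ lead to the new goal, and let $\Omega_j$ lead to the start $s_j$ of $\mathcal T_j$. The result is a trap.

Every path from $s_j$ to the goal passes through $u$, so $f(s_j)=H_\epsilon(\mathcal T_j)+f(u)$. Let $\hat p_j>0$ be the probability of $\Omega_j$ under a minimizing recommendation at $u$. Equation (4) and the hypothesis give

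$$\hat p_0f(u)=1+\sum_{j\ge1}\hat p_jH_\epsilon(\mathcal T_j)\ \ge\ M\sum_{j\ge1}\hat p_j\lambda_j\ \ge\ M\hat p_0.$$

Thus $f(u)\ge M$. The same first-step identity under uniform play gives the formula for $H_0$. ∎

**Proof of Lemma 2.** Give each agent the actions $\mathbb Z_5$. Let $\Omega_0$ consist of the joint actions with sum zero, and let $\Omega_1$ be its complement.

The sum is uniform unless every agent obeys. So $\Omega_0$ has probability at most $(1+4\epsilon^n)/5$ under every recommendation, and Lemma 1 applies with $\lambda_1=\lambda$.

Apply it $k$ times, starting from the two-state trap. To read off the gain at each application, note that the first-step identity in its proof gives

$$f(u)\ \ge\ \frac{\hat p_1}{\hat p_0}\,H_\epsilon(\mathcal T_1)\ \ge\ \lambda\,H_\epsilon(\mathcal T_1).$$

Equivalently, the coefficient to use in Lemma 1 is the reciprocal $1/\lambda$, which is valid for every $\epsilon$ because $\hat p_1/\hat p_0\ge\lambda$. Each application therefore multiplies the lower bound on $H_\epsilon$ by $\lambda$, and replaces $H_0$ by $5+4H_0$.

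After $k$ applications, $H_\epsilon\ge\lambda^k$ and $H_0=(8\cdot4^k-5)/3$. Hence $K=H_0+1\le3\cdot4^k$. ∎

**Proof of Lemma 3.** For $0<|t|\le1$ we have
$$|\psi(t)-t|\le\theta|t|\ln(1/|t|)\le\theta.$$
For $|t|\ge1$, Bernoulli's inequality gives $|\psi(t)-t|\le\theta t^2$.

Fix a joint action. Write $g_T$ for the value of $E_Tg$ there, and let $G=\max_Tg_T$. If $G=1$, then $|z|\le2^n$, so

$$|\psi(z)-z|\le4^n\theta\qquad\text{and}\qquad\Big|z-\sum_T(-\rho)^{|T|}g_T^{\,q}\Big|\le2^n\theta.$$

By homogeneity, for every $G\ge0$,

$$\Big|\psi(z)-\sum_T(-\rho)^{|T|}g_T^{\,q}\Big|\le2\cdot4^n\theta\,G^q.$$

Jensen's inequality gives $m_T\le m_\emptyset$, so $\mathbb E[G^q]\le\sum_Tm_T\le2^nm_\emptyset$. Averaging over joint actions proves the first claim.

The triangle inequality gives $\|z\|_q\le2^n\|g\|_q$. Since $q\le2$, the second claim follows. ∎

**Proof of Lemma 4.** Suppose first that $n\rho<2$. If $n=1$, Jensen's inequality gives $Z\ge\epsilon m_\emptyset$. So assume $n\ge2$.

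Let $\bar m_j$ be the average of $m_T$ over sets of size $j$. Put $\Delta_j=\bar m_j-\bar m_{j+1}$, which is nonnegative by Jensen's inequality. For distinct $i,i'\notin T$, apply (2) to $E_Tg$ in coordinates $i$ and $i'$, and average over the other coordinates. This gives

$$m_{T\cup\{i\}}+m_{T\cup\{i'\}}\le m_T+m_{T\cup\{i,i'\}}.$$

Averaging over $T,i,i'$ with $|T|$ fixed shows that $\Delta_0\ge\Delta_1\ge\dots\ge\Delta_{n-1}$.

Summation by parts gives

$$Z=\epsilon^n\bar m_0+\sum_{k=1}^n(-1)^{k-1}r_k\Delta_{k-1},\qquad r_k=(-1)^k\sum_{j=k}^n\binom nj(-\rho)^j.$$

Taylor's formula for $(1-\rho)^n$ shows that

$$r_k=k\binom nk\int_0^\rho(\rho-t)^{k-1}(1-t)^{n-k}\,dt>0.$$

Since $\rho-t\le\rho(1-t)$, we have
$$r_{k+1}\le\frac{(n-k)\rho}{k}\,r_k\le r_k\qquad(2\le k<n).$$
Thus the terms with $k\ge3$ in the expression for $Z$ alternate in sign and do not increase in magnitude. The first is nonnegative, so their sum is nonnegative.

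Now $r_1=1-\epsilon^n$ and $r_2=n\rho-1+\epsilon^n$. Using $\Delta_0\ge\Delta_1$, we get

$$Z\ge\epsilon^n\bar m_0+(2-n\rho-2\epsilon^n)\Delta_1.$$

Also $0\le\Delta_1\le\bar m_0/2$, because $2\Delta_1\le\Delta_0+\Delta_1\le\bar m_0$. The right side is affine in $\Delta_1$. Its values at the two endpoints are $\epsilon^n\bar m_0$ and $(1-n\rho/2)\bar m_0$. This proves the first claim.

For the second claim, there are at most $A^n$ joint actions, so $g\le A^n\,\mathbb Eg$. Therefore $m_\emptyset\le A^{n\theta}(\mathbb Eg)^q$. By Jensen's inequality, every $T$ satisfies

$$m_\emptyset\ \ge\ m_T\ \ge\ (\mathbb Eg)^q\ \ge\ A^{-n\theta}m_\emptyset\ \ge\ (1-n\theta\ln A)\,m_\emptyset.$$

The coefficients $(-\rho)^{|T|}$ sum to $\epsilon^n$, and their absolute values sum to at most $2^n$. The claim follows. ∎
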